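# Alignment-Agnostic Image Representations: Relaxed Registration Cost Embeds into ℓ₁ with Polylogarithmic Distortion

Claude

*Autonomous unpublished manuscript*

## Abstract

The change between two misaligned images can be measured by the cost of their best pairing. A data term charges for mismatched features, and a context term charges for separated neighbors. Alignment-agnostic methods aim to compare images without computing this pairing.

We prove that this is possible for relaxed (doubly stochastic) pairings, with no assumption on image content or motion. We consider images with binary feature codes on a periodic grid of side $n=2^J$ and fixed dimension. The code length, the context weight and its inverse are at most the number of pixels. There is a representation, applied to each image separately, whose $\ell_1$ distances reproduce the optimal relaxed cost with distortion $O(\log^4 n)$. A randomized version consists of histograms of randomly masked windows and is computable in near-linear time. Distortion $\Omega(\log n)$ is unavoidable in the plane. The same tools give a randomized near-linear-time $O(\log^3 n)$-approximation for Potts registration with unrestricted displacements. The embedding question for strictly one-to-one pairings remains open.

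## 1 Introduction

Comparing two acquisitions of a scene normally starts with registration. One seeks a pairing of the pixels that matches their features and keeps neighbors together, and reports as change whatever the pairing fails to explain. This is expensive. With $N$ pixels and unrestricted motion there are $N^2$ candidate correspondences, and the work must be repeated for every pair of images in an archive.

Sahbi [1] proposed to do without accurate registration. His alignment-agnostic canonical correlation analysis (CCA) maps each view separately into a latent space. It uses *relaxed pairing*, in which a matrix spreads each patch over several partners, and a *context* term built from typed adjacency matrices of the grid. Its resilience to misalignment is supported by experiments. Behind it lies a more basic question: **can each image be encoded on its own, so that the distance between two codes reveals the cost of their best pairing?**

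For sequences, much is known. Edit distance with block moves embeds into $\ell_1$ with distortion $O(\log n\log^*n)$ [2], which is the closest precedent of our result. Ordinary edit distance embeds with distortion $\exp(O(\sqrt{\log n\log\log n}))$ [3], and a recent preprint gives a lower bound of the same form [4]. Sketches are also known for a single global shift [5]. Images raise a new difficulty. Moving a region costs its perimeter while altering a pixel has constant cost, so a large region must remain recognizable after many scattered changes. Local statistics determine bounded-degree planar graphs up to $\varepsilon N$ edits [6], but such an additive guarantee does not resolve small changes.

The relaxed cost that we study is a typed, labeled form of the graph matching program of Almohamad and Duffuaa [7]; see [8] for related distances. Bi-Lipschitz representations for such doubly stochastic distances exist [9], but we know of no earlier polylogarithmic distortion bound for images. On the algorithmic side, Potts registration has factor-two approximations [10, 11], which read the full $N\times N$ table of data costs. Fast patch search methods [12, 13] carry no approximation guarantee for this energy.

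In this paper we answer the question for relaxed pairings. We take the latent features as given binary codes on a periodic grid, under the parameter bounds stated in the abstract. We prove the following.

- The optimal relaxed cost embeds into $\ell_1$ with distortion $O(\log^4n)$ (Theorem 4). It can be estimated to this accuracy from $O(\log n)$ numbers per image, computed with shared randomness (Corollary 6).
- For planar binary images with unit context weight, every $\ell_1$ representation has distortion $\Omega(\log n)$. Histograms of exact square patches have distortion $\Omega(n)$, however the patch sizes are weighted (Proposition 5).
- A motion field whose Potts energy is within $O(\log^3n)$ of the minimum can be found in near-linear time with high probability (Theorem 7).

The main step shows that *unordered* collections of windows determine the relaxed cost within a logarithmic factor. The windows may be matched with no consistency between positions or scales. To extract a coherent pairing, we write the difference of two images as a signed sum of local cuts, and then eliminate all auxiliary pixels by a Schur complement, which cannot increase the cost. The second step hashes windows with random fractal masks that tolerate scattered changes.

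Section 2 defines the cost and constructs the representation. Section 3 gives the lower bounds and applications, and Section 4 concludes. The appendix proves the main step.

## 2 Alignment-Agnostic Representations

Fix a dimension $m\ge1$, with $m=2$ for ordinary images. Let $n=2^J$, $G=(\mathbb Z/n\mathbb Z)^m$ and $N=n^m$. An *image* is a map $u:G\to\{0,1\}^d$, and $|u_p-v_q|$ denotes Hamming distance. Quantized features with the $\ell_1$ distance are covered by unary coding. The context weight is $\beta$. Throughout, we assume
$$d\le N,\qquad 1/N\le\beta\le N,$$
and that $n$ is sufficiently large in terms of $m$. Implicit constants depend only on $m$. For matrices, $\|\cdot\|_1$ is the entrywise norm.

### 2.1 Strict and relaxed pairing

The neighbor types are $c\in\{\pm e_1,\dots,\pm e_m\}$, with adjacency matrices $\mathbf W^c_{pq}=\mathbf 1_{\{q=p+c\}}$. A *motion field* is any map $\varphi:G\to G$. It *breaks* the edge $\{p,p+c\}$ if $\varphi(p+c)\ne\varphi(p)+c$. Its Potts energy is
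$$\mathcal E(\varphi)=\sum_p|u_p-v_{\varphi(p)}|+\beta\cdot\#\{\text{broken edges}\}.$$
Let $\delta_k(u,v)$ be the minimum energy of a field that is at most $k$-to-one. Thus $\delta_1$ is the cost of strict pairing and $\delta_\infty$ is the unconstrained optimum.

A *relaxed pairing* is a doubly stochastic matrix $\mathbf D$ indexed by $G\times G$. Define
$$\mathcal E(\mathbf D)=\sum_{p,q}\mathbf D_{pq}|u_p-v_q|+\frac\beta4\sum_c\|\mathbf W^c\mathbf D-\mathbf D\mathbf W^c\|_1,\qquad \delta(u,v)=\min_{\mathbf D}\mathcal E(\mathbf D).\tag{1}$$
Since
$$\|\mathbf W^c\mathbf D-\mathbf D\mathbf W^c\|_1=\sum_{p,q}|\mathbf D_{p+c,q+c}-\mathbf D_{pq}|,$$
the two energies agree on permutations. Transposing and multiplying pairings shows that $\delta$ is a pseudometric.

On a permutation matrix, the last norm equals $2N-2\operatorname{tr}(\mathbf D\mathbf W^c\mathbf D^\top\mathbf W^{c\top})$. This trace has the form of the context criterion in [1]. There it is applied to the matrix of latent correlations, with $\mathbf D$ prescribed. Here it is applied to the pairing, which is optimized.

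Kleinberg–Tardos rounding [11] shows that a cheap relaxed pairing always corresponds to actual motion fields.

**Proposition 1.** *There is a random motion field of expected energy at most $2\delta(u,v)$ under which every pixel has one preimage on average. Moreover, $\frac14\delta_k\le\delta\le\delta_1$ for $k\ge9\ln N$.*

*Proof.* Let $\mathbf D$ be optimal. Let pairs $(t,\lambda)\in G\times[0,1]$ arrive as a Poisson process in time, with intensity counting measure times Lebesgue measure. Pixel $p$ accepts the first pair with $\lambda<\mathbf D_{p,p+t}$ and sets $\varphi(p)=p+t$. Each acceptance region has measure one, so $\mathbb P(\varphi(p)=q)=\mathbf D_{pq}$.

An edge $\{p,p+c\}$ can break only if the first arrival in the union of the two acceptance regions lies in their symmetric difference. This has probability at most $\sum_q|\mathbf D_{p+c,q+c}-\mathbf D_{pq}|$. Hence $\mathbb E\,\mathcal E(\varphi)\le2\delta$, and $\mathcal E(\varphi)\le4\delta$ with probability at least $1/2$.

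All pixels have accepted by time $T=3\ln N$, except with probability $N^{-2}$. The number of arrivals up to time $T$ that could send a pixel to a given $q$ is Poisson with mean $T$, and each sends at most one. This number exceeds $3T$ with probability at most $e^{-T}=N^{-3}$. A union bound gives $\delta_k\le4\delta$. Finally, $\delta\le\delta_1$ because permutation matrices are doubly stochastic. ∎

### 2.2 Context through windows

For $0\le j\le J$ let $B_j=\{0,\dots,2^j-1\}^m$. The *window* of $u$ at level $j$ and position $p$ is $u[j,p]=(u_{p+x})_{x\in B_j}$. Give a dyadic subcube $Q\subseteq B_j$ of side $s\ge2$ the weight $\mu(Q)=\beta s^{m-1}$. For two windows $w,w'$ of the same level, set
$$\kappa(w,w')=\min_{\mathcal S}\Big(\sum_{Q\in\mathcal S}\mu(Q)+\sum_{x\notin\bigcup\mathcal S}|w_x-w'_x|\Big),\tag{2}$$
where $\mathcal S$ ranges over families of disjoint dyadic subcubes of side at least two. Each disagreement is thus either paid for directly or enclosed in a cube charged by its perimeter.

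We compare the unordered collections of windows through
$$\tau_j(u,v)=2^{-mj}\min_\pi\sum_p\kappa\big(u[j,p],v[j,\pi(p)]\big),$$
where $\pi$ ranges over all permutations of $G$. No context term appears in this minimization. For a dyadic cube $Q=p+B_j$ of $G$, also put $\kappa^*(Q)=\min_q\kappa(u[j,p],v[j,q])$.

**Theorem 2.** *For all images $u,v$,*
$$\frac1{12\cdot2^m}\max_{0\le j\le J}\tau_j(u,v)\ \le\ \delta(u,v)\ \le\ 4m\sum_{j=0}^J\tau_j(u,v).\tag{3}$$
*Moreover, for each $j$, summing over the dyadic cubes of $G$ of side $2^j$,*
$$\sum_Q\kappa^*(Q)\le2^{m+2}\,\delta_\infty(u,v).\tag{4}$$

*Proof.* See the appendix.

### 2.3 Random masks

We hash a window by reading a random subset of its bits, as in [14]. The subset must be clustered, so that the chance of meeting a cube is governed by its perimeter and not its volume.

Arrange the dyadic subcubes of $B_j$ in a tree, down to single pixels, and attach to each pixel its $d$ bits as leaves. Pixels have weight $\mu=d$ and leaves have weight $\mu=1$. Then $\kappa(w,w')$ is the value at the root of the recursion
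$$\kappa_x=\min\Big(\mu(x),\sum_{y\text{ child of }x}\kappa_y\Big),$$
where a leaf has value $1$ if the windows differ in that bit and $0$ otherwise.

A *mask of rate $\lambda$* is drawn from the top down. The root receives a Poisson count with mean $\lambda\mu(\text{root})$. Given the count $Y_x$ of a node, its children $y$ receive independent Poisson counts with means $Y_x\mu(y)/\mu(x)$. The mask consists of the leaves with positive count. The next computation is a Poisson analogue of the relation between percolation and capacity on trees [15].

**Proposition 3.** *For windows $w,w'$ of level $j$ there is a number $f(w,w')$ with*
$$\frac{\kappa(w,w')}{j+2}\le f(w,w')\le\kappa(w,w')$$
*such that, for every $\lambda\ge0$, they agree on a mask of rate $\lambda$ with probability $e^{-\lambda f(w,w')}$.*

*Proof.* Put $f_x=\kappa_x$ at leaves. At other nodes put
$$s_x=\sum_{y\text{ child of }x}f_y,\qquad f_x=\mu(x)\big(1-e^{-s_x/\mu(x)}\big).$$
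We claim that if $Y_x$ is Poisson with mean $\lambda\mu(x)$, the mask avoids all disagreements below $x$ with probability $e^{-\lambda f_x}$. This is clear at leaves. At another node, induction gives the conditional probability $e^{-Y_xs_x/\mu(x)}$, whose expectation is $e^{-\lambda f_x}$.

Since $f_x\le\min(\mu(x),s_x)$, induction gives $f_x\le\kappa_x$. We next show that $f_x\ge\kappa_x/(h+1)$ at height $h$ above the leaves. We may assume $\kappa_x>0$. By induction $s_x\ge\kappa_x/h$, and $1-e^{-z}\ge z/(1+z)$ yields
$$\frac1{f_x}\le\frac1{\mu(x)}+\frac1{s_x}\le\frac{h+1}{\kappa_x}.$$
Take $f$ to be the value at the root, which has height $j+1$. ∎

### 2.4 The representation

Set
$$\Lambda=4\ln N,\qquad \theta_l=\frac{2^l}{2\Lambda N(J+2)}\quad(0\le l\le L),$$
where $L=O(\log n)$ is the least index with $\theta_L\ge N^2$. Nonzero values of $\kappa$ lie in $[1/N,N^2]$. Hence nonzero values of $f$ lie in $(\Lambda\theta_0,\theta_L]$.

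At each level $j$, draw independent masks of rates $1/\theta_0,\dots,1/\theta_L$. Let $S_{j,l}$ be the union of those with index at least $l$. These sets decrease with $l$, and Proposition 3 gives
$$e^{-2f(w,w')/\theta_l}\le\mathbb P(w,w'\text{ agree on }S_{j,l})\le e^{-f(w,w')/\theta_l}.\tag{5}$$

Give each bit position $b\in S_{j,l}$ an independent uniform coefficient $\xi_b\in\{1,\dots,N^4\}$. The *fingerprint* of $w$ is $\sum_b\xi_bw_b$. Let $h_{j,l}(u)$ be the histogram of the fingerprints of the $N$ windows $u[j,p]$. Writing $\omega$ for all the masks and coefficients, define
$$\Phi_\omega(u)=\big(2^{-mj}\,\theta_l\,h_{j,l}(u)\big)_{0\le j\le J,\ 0\le l\le L}.$$

**Theorem 4.** *There is a constant $C=C(m)$ such that, for every pair of images,*
$$\mathbb E\|\Phi_\omega(u)-\Phi_\omega(v)\|_1\le C\log^2n\cdot\delta(u,v),\tag{6}$$
$$\mathbb P\Big(\|\Phi_\omega(u)-\Phi_\omega(v)\|_1\ge\frac{\delta(u,v)}{C\log^2n}\Big)\ge1-\frac1n.\tag{7}$$
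*The vector $\Phi_\omega(u)$ has $O(N\log^2n)$ nonzero entries and is computable in time $dN\log^{O(1)}n$. Furthermore, there is a deterministic map $\Phi$ into $\ell_1$ such that, simultaneously for all images,*
$$\delta(u,v)\le\|\Phi(u)-\Phi(v)\|_1\le O(\log^4n)\,\delta(u,v).$$

*Proof.* We pass from nested hashes to transport costs as in [16, 17]. Write $\Delta_{j,l}=\|h_{j,l}(u)-h_{j,l}(v)\|_1$.

*Upper bound.* Match the windows by a permutation attaining $\tau_j$. A matched pair contributes at most two to $\Delta_{j,l}$, and only if it disagrees on $S_{j,l}$. By (5) this has probability at most $2\kappa/\theta_l$. Thus $2^{-mj}\theta_l\,\mathbb E\Delta_{j,l}\le4\tau_j$. Summing over $j,l$ and using the left side of (3) proves (6).

*Lower bound.* Call $\omega$ *good* if the following hold for all $j,l$:

1. Among the windows of $u$ and $v$, equal fingerprints imply agreement on $S_{j,l}$.
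2. Whenever a window of $u$ and a window of $v$ agree on $S_{j,l}$, they have $f\le\Lambda\theta_l$.

For a given pair of windows, each condition fails with probability at most $N^{-4}$. So $\omega$ is good except with probability $5(J+1)(L+1)N^{-2}\le1/n$.

Fix a good $\omega$ and a level $j$. For $l=0,1,\dots,L$ in turn, match as many remaining windows of $u$ as possible to remaining windows of $v$ that agree with them on $S_{j,l}$. The classes of agreement only merge as $l$ increases. Therefore exactly $\Delta_{j,l}/2$ windows of each image remain after step $l$.

Pairs matched at step $0$ have $f=0$. Pairs matched at step $l+1$ have $f\le2\Lambda\theta_l$. Match the final remainder arbitrarily, with $f\le\theta_L$ per pair. The total of $f$ is then at most $\Lambda\sum_l\theta_l\Delta_{j,l}$. Proposition 3 gives
$$\sum_j\tau_j\le(J+2)\Lambda\,\|\Phi_\omega(u)-\Phi_\omega(v)\|_1,$$
and the right side of (3) proves (7).

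*Computation.* For each of the $O(\log^2n)$ pairs $(j,l)$, the $N$ fingerprints are a sum of $d$ cyclic convolutions. We compute them by the fast Fourier transform and sort them.

*Deterministic map.* There are finitely many values of $\omega$. Concatenate the vectors $2C\log^2n\cdot\mathbb P(\omega)\Phi_\omega(u)$. The resulting distance is $2C\log^2n$ times the expectation in (6), so (6) and (7) give the claim. ∎

## 3 Examples and Applications

### 3.1 Synthetic examples

Two families of images show that the masks cannot simply be dropped and that some distortion is inevitable. The second adapts the coding argument of Khot and Naor [18].

**Proposition 5.** *Let $m=2$ and $d=\beta=1$. Suppose that a map $\Psi$ into $\ell_1$ satisfies*
$$\delta(u,v)\le\|\Psi(u)-\Psi(v)\|_1\le K\delta_1(u,v)\quad\text{for all }u,v.$$

*(a) If $\Psi$ concatenates the histograms of exact $k\times k$ patches, $1\le k\le n$, with weights $a_k\ge0$, then $K=\Omega(n)$.*

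*(b) For arbitrary $\Psi$, $K=\Omega(\log n)$.*

Since $\delta\le\delta_1$, these bounds apply to embeddings of either cost.

*Proof.* A square of side $s$ meets $s$ rows and has weight $s$. Hence $\kappa$ is at least the number of rows containing a disagreement, and likewise for columns.

(a) The blank image and an image with one dot have $\delta_1\le1$, so $2\sum_ka_kk^2\le K$. Now let $u$ have ones exactly on columns $0,n/2$, and let $v$ have ones exactly on columns $0,n/4$. Their patch histograms agree for $k\le n/4$. Therefore
$$\|\Psi(u)-\Psi(v)\|_1\le2n^2\sum_{k>n/4}a_k\le16K.$$
Any translates of $u$ and $v$ differ in every row. Thus $\tau_J\ge n$, and (3) gives $\delta\ge n/48$.

(b) Let $r$ be the power of two in $(J/2,J]$. A Hamming ball of radius $r/10$ has at most $2^{0.47r}$ points. By the Gilbert–Varshamov bound, there is a linear code $\mathcal C\subset\mathbb F_2^r$ of dimension $r/2$ whose dual has minimum distance at least $r/10$. Every $\mathcal C$-invariant map $g:\mathbb F_2^r\to\ell_1$ satisfies
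$$\mathbb E_{x,y}\|g(x)-g(y)\|_1\le\frac5r\sum_{i=1}^r\mathbb E_x\|g(x)-g(x+e_i)\|_1.\tag{8}$$
Indeed, passing to level sets of coordinates reduces this to $\{0,1\}$-valued $g$. The left side is then $2\sum_{z\ne0}\hat g(z)^2$, the sum on the right is $4\sum_z|z|\hat g(z)^2$, and $\hat g$ is supported on $\mathcal C^\perp$.

Put $\rho=2r$. The *cell* of a word $x$ is the $\rho\times\rho$ pattern with ones on row $0$ and column $0$, the bit $x_i$ at $(i,i)$ for $1\le i\le r$, and zeros elsewhere. Divide $G$ into $2^{r/2}$ square tiles of side $k=n2^{-r/4}\ge\rho^2$. For each coset $x+\mathcal C$, assign its words to the tiles in some fixed order, and fill each tile periodically with the cell of its word. The resulting image $u^x$ depends only on the coset.

Permuting tiles and changing one bit per cell gives
$$\delta_1(u^x,u^{x+e_i})\le2N/k+N/\rho^2\le3N/\rho^2.$$

For uniform $x,y$, the two cosets are at Hamming distance at least $r/10$ with probability at least $1-2^{-0.03r}\ge1/2$. Assume this, and take a window of side $\rho$ from each image, each lying within a tile. Both are cyclic shifts of cells. If the shifts coincide, the windows differ in at least $r/10$ rows. Otherwise, a full row or column of ones faces a line containing at most two ones. In both cases $\kappa\ge r/10$.

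At most a fraction $2\rho/k\le1/4$ of the windows of each image cross a tile boundary. So every matching of windows contains at least $N/2$ pairs of the above kind, and (3) gives $\delta(u^x,u^y)\ge Nr/(960\rho^2)$. Applying (8) to $g(x)=\Psi(u^x)$ yields $K=\Omega(r)$. ∎

### 3.2 Change detection and registration

Cauchy projections [19] compress the representation so that the amount of change can be estimated without exchanging the images.

**Corollary 6.** *Using shared randomness, each image can be summarized by $O(\log n)$ real numbers with the following guarantee. For any fixed pair, with probability at least $1-1/n$, the two summaries give an estimate between $\delta(u,v)$ and $O(\log^4n)\,\delta(u,v)$.*

*Proof.* Store $\langle g,\Phi_\omega(u)\rangle$, where $g$ has independent standard Cauchy entries. Given $\omega$, the difference of two stored numbers is $\|\Phi_\omega(u)-\Phi_\omega(v)\|_1$ times a standard Cauchy variable. By (6), (7) and Markov's inequality, its absolute value lies between $\delta/(C'\log^2n)$ and $C'\delta\log^2n$ with probability at least $2/3$, for a suitable $C'$. Rescale the median of $O(\log n)$ independent copies. ∎

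When both images are available, the masks also produce an explicit registration.

**Theorem 7.** *A randomized algorithm running in time $dN\log^{O(1)}n$ returns a motion field $\varphi$, not necessarily injective, such that with probability at least $1-1/n$,*
$$\mathcal E(\varphi)\le O(\log^3n)\,\delta_\infty(u,v).$$

*Proof. Finding candidates.* For each dyadic cube $Q=p+B_j$ of $G$, find the least $l$ at which $u[j,p]$ shares its fingerprint with a window of $v$. Select such a window, or an arbitrary one if no such $l$ exists.

Let $f^*\le\kappa^*(Q)$ be the value of $f$ for a window attaining $\kappa^*(Q)$. If $4f^*>\theta_L$, every selection has $f\le4f^*$. Otherwise let $l^*$ be the least index with $\theta_{l^*}\ge4f^*$. By (5), with probability at least $e^{-1/2}-1/n\ge1/2$, the outcome $\omega$ is good and the optimal window agrees with $u[j,p]$ on $S_{j,l^*}$. The selected window then has $f=0$ if $l^*=0$, and $f\le8\Lambda f^*$ otherwise.

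Repeat this $3\log_2N$ times and keep, for each cube, the candidate with least $\kappa$. The recursion of Section 2.3 evaluates one candidate per cube in time $O(dN)$ per level. There are at most $2N$ cubes. So with probability at least $1-1/n$, every $Q$ obtains a displacement $t_Q$ whose window distance $\hat\kappa(Q)$ satisfies
$$\hat\kappa(Q)\le8\Lambda(J+2)\,\kappa^*(Q).$$

*Assembling the field.* Start by visiting $G$. On visiting $Q$, take an optimal family $\mathcal S$ in (2) for the displacement $t_Q$. If $\mathcal S=\{Q\}$, replace it by the $2^m$ children of $Q$. Set $\varphi(x)=x+t_Q$ on $Q\setminus\bigcup\mathcal S$, and visit each member of $\mathcal S$.

Each cube is visited at most once. Every broken edge leaves a visited cube other than $G$, and a cube of side $s$ has at most $2ms^{m-1}$ such edges. Charge to $Q$ the data cost of the pixels it assigns and the boundary cost of the members of its family. This charge is at most $4m\hat\kappa(Q)$, including when $Q$ is split into its children. Hence $\mathcal E(\varphi)\le4m\sum_Q\hat\kappa(Q)$, and summing (4) over the $J+1$ levels finishes the proof. ∎

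### 3.3 Discussion

**Invariance.** The representation is exactly invariant under translations. The eight-neighbor context of [1] is also covered. Each diagonal adjacency matrix is a product of two axial ones, so adding the diagonal types increases (1) by a factor of at most three.

**Learned features.** The deterministic bound in Theorem 4 holds for all images at once, and therefore for every choice of the maps that turn two views into binary codes. Minimizing $\|\Phi(u)-\Phi(v)\|_1$ over any family of such maps is an $O(\log^4n)$-approximation to minimizing (1) jointly over the maps and the pairing. We do not address the complexity of this outer minimization.

**Computational complexity.** A relaxed pairing has $N^2$ entries, whereas $\Phi_\omega$ needs only $O(d\log^2n)$ convolutions. Our running times count the draw of a Poisson variable as one operation. They concern the randomized constructions only, since the deterministic map $\Phi$ has very large dimension.

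## 4 Conclusion

For binary-coded images on periodic grids, in the stated parameter range, the cost of the best relaxed pairing can be read from separately computed histograms up to a polylogarithmic factor. This gives a worst-case guarantee for comparing images without aligning them.

Two questions remain. The optimal distortion in the plane lies between $\log n$ and $\log^4n$, up to constants. Also, we have not proved that $\delta_1\le\delta\log^{O(1)}n$. Proposition 1 gives fields that are $O(\log n)$-to-one, and making them bijective at polylogarithmic cost would extend Theorem 4 to strict pairing.

## Appendix (Proof of Theorem 2)

### A.1 From a pairing to windows

Put $\gamma=2^{-m-1}$. For $A\subseteq G$, let $\partial A$ be the set of edges with exactly one endpoint in $A$. Let $\partial_BA$ consist of those that also have both endpoints in $B$.

Join each ordered pair of points in a cube of side $s$ by correcting the coordinates one after another. Each edge is used by at most $s^{m+1}$ of these paths. So for any coloring of the cube,
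$$\#\{\text{ordered pairs of different colors}\}\le s^{m+1}\,\#\{\text{edges joining different colors}\}.\tag{9}$$
The next lemma is a discrete form of the boxing inequality [20].

**Lemma A.1.** *If $B=p+B_j$ and $|B\setminus A|\le\gamma|B|$, then for every $t\in G$,*
$$\kappa(u[j,p],v[j,p+t])\le\sum_{x\in A\cap B}|u_x-v_{x+t}|+\frac{2\beta}\gamma|\partial_BA|.$$

*Proof.* Let $\mathcal S$ consist of the maximal dyadic subcubes $Q$ of $B$ with $|Q\setminus A|>\gamma|Q|$. They are disjoint, differ from $B$, and cover $B\setminus A$. By maximality, $|Q\setminus A|\le2^m\gamma|Q|=|Q|/2$. Thus $Q$ has side $s\ge2$, and (9) gives $|\partial_QA|\ge\gamma s^{m-1}/2$. Use this family in (2). ∎

*Proof of the left side of (3).* Fix $j\ge1$, $A\subseteq G$ and $t\in G$. Call $p\in A$ *bad* if $|(p+B_j)\setminus A|>\gamma|B_j|$. For each $x\in B_j$, moving one step at a time shows that at most $2^j|\partial A|$ points $p\in A$ have $p+x\notin A$. Hence there are at most $2^j|\partial A|/\gamma$ bad points.

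At bad points use $\kappa\le\beta2^{(m-1)j}$, and at the other points of $A$ use Lemma A.1. Each pixel and each edge lies in $p+B_j$ for at most $2^{mj}$ values of $p$. Therefore
$$2^{-mj}\sum_{p\in A}\kappa(u[j,p],v[j,p+t])\le\sum_{x\in A}|u_x-v_{x+t}|+\frac{3\beta}\gamma|\partial A|.\tag{10}$$

For a relaxed pairing $\mathbf D$, let $A_{t,\lambda}=\{p:\mathbf D_{p,p+t}>\lambda\}$. Integrating over level sets gives
$$\mathcal E(\mathbf D)=\sum_t\int_0^1\Big(\sum_{x\in A_{t,\lambda}}|u_x-v_{x+t}|+\frac\beta2|\partial A_{t,\lambda}|\Big)d\lambda.$$
Applying (10) to these sets, we obtain
$$2^{-mj}\sum_{p,q}\mathbf D_{pq}\,\kappa(u[j,p],v[j,q])\le\frac6\gamma\,\mathcal E(\mathbf D).$$
This also holds for $j=0$, where the left side is the data term. By Birkhoff's theorem, $\mathbf D$ is an average of permutation matrices, so the left side is at least $\tau_j$. ∎

*Proof of (4).* The case $j=0$ is immediate. For $j\ge1$, color each pixel $p$ by its displacement $\varphi(p)-p$ under an optimal motion field. Let $Q$ have side $s=2^j$.

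If one color occupies all but at most $\gamma|Q|$ pixels of $Q$, apply Lemma A.1 to that color class. Otherwise, at least $\gamma|Q|^2$ ordered pairs have different colors. By (9), $Q$ then contains at least $\gamma s^{m-1}$ broken edges, while $\kappa^*(Q)\le\beta s^{m-1}$. In both cases $\kappa^*(Q)$ is at most $2/\gamma$ times the energy inside $Q$. Sum over $Q$. ∎

### A.2 Eliminating auxiliary pixels

A *patchwork* is a finite disjoint union of subgraphs of the grid, with vertices labeled in $\{0,1\}^d$ and edges keeping their types. Each patchwork $P$ carries a family of matrices $\mathbf T_P$. It consists of $\frac\beta4\mathbf W_P^c$ for each type $c$, and the diagonal matrix of the $a$-th label bit for each $a\le d$. This family is closed under transposition.

For a matrix $\mathbf H$ with rows indexed by $P$ and columns by $P'$, define
$$\operatorname{cost}(\mathbf H)=\sum_{\mathbf T}\|\mathbf T_P\mathbf H-\mathbf H\mathbf T_{P'}\|_1.$$
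Let $U,V$ be the full grids labeled by $u,v$. For a relaxed pairing between them, $\operatorname{cost}(\mathbf D)=\mathcal E(\mathbf D)$.

The elimination below is the stochastic complement of Markov chain theory [21]. The point is that it does not increase this cost.

**Lemma A.2.** *Let $\Omega$ be a patchwork, and let $\mathbf H$ have rows indexed by $U\sqcup\Omega$ and columns by $V\sqcup\Omega$. Assume that:*

- *all entries are nonnegative, except possibly the diagonal of $\mathbf H_{\Omega\Omega}$;*
- *rows in $U$ and columns in $V$ sum to one;*
- *rows and columns in $\Omega$ sum to zero.*

*Then $\delta(u,v)\le\operatorname{cost}(\mathbf H)$.*

*Proof.* The admissible matrices form a convex set. One of them has both off-diagonal blocks constantly equal to a small $\varepsilon>0$, with $\mathbf H_{\Omega\Omega}=-\varepsilon N\mathbf I$ and all entries of $\mathbf H_{UV}$ equal to $(1-\varepsilon|\Omega|)/N$. By mixing with it and using continuity, we may assume that $\mathbf H_{\Omega V}$ is strictly positive.

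Let $\mathbf M=-\mathbf H_{\Omega\Omega}$. Its off-diagonal entries are nonpositive, and
$$\mathbf M\mathbf 1=\mathbf H_{\Omega V}\mathbf 1>0,\qquad\mathbf 1^\top\mathbf M=\mathbf 1^\top\mathbf H_{U\Omega}.\tag{11}$$
Thus $\mathbf M$ is strictly diagonally dominant, and a Neumann series shows that $\mathbf M^{-1}$ is nonnegative. Set
$$\mathbf L=\begin{pmatrix}\mathbf I&\mathbf H_{U\Omega}\mathbf M^{-1}\end{pmatrix},\qquad \mathbf R=\begin{pmatrix}\mathbf I\\ \mathbf M^{-1}\mathbf H_{\Omega V}\end{pmatrix},\qquad \mathbf D=\mathbf H_{UV}+\mathbf H_{U\Omega}\mathbf M^{-1}\mathbf H_{\Omega V}.$$
These matrices are nonnegative. By (11), the columns of $\mathbf L$ and the rows of $\mathbf R$ sum to one, and $\mathbf D$ is doubly stochastic. In particular, $\|\mathbf L\mathbf Z\mathbf R\|_1\le\|\mathbf Z\|_1$ for every $\mathbf Z$.

Direct multiplication gives $\mathbf L\mathbf H=(\mathbf D\ \ 0)$ and $\mathbf H\mathbf R=\binom{\mathbf D}{0}$. Each $\mathbf T$ is block diagonal on a disjoint union, so
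$$\mathbf T_U\mathbf D-\mathbf D\mathbf T_V=\mathbf L\big(\mathbf T_{U\sqcup\Omega}\mathbf H-\mathbf H\mathbf T_{V\sqcup\Omega}\big)\mathbf R.$$
Taking norms and summing over $\mathbf T$ gives $\mathcal E(\mathbf D)\le\operatorname{cost}(\mathbf H)$. ∎

This lemma lets us add and subtract pieces of images. Consider the real vector space with basis the connected patchworks, up to isomorphisms preserving labels and types. Write $[P]$ for the sum of the components of $P$.

A *move* is a pair $(P,P')$ of patchworks on the same vertex set. Its *price* is $\sum_{\mathbf T}\|\mathbf T_P-\mathbf T_{P'}\|_1$. Deleting an edge has price $\beta/2$, and flipping a bit has price one. Define
$$\|z\|=\inf\Big\{\sum_i\alpha_i\operatorname{price}(P_i,P_i'):\ z=\sum_i\alpha_i([P_i]-[P_i']),\ \alpha_i\ge0\Big\},$$
where the sums are finite and $\inf\emptyset=\infty$. This function is symmetric, subadditive and positively homogeneous.

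**Lemma A.3.** $\delta(u,v)\le\|[U]-[V]\|$.

*Proof.* Fix a representation $[U]-[V]=\sum_i\alpha_i([P_i]-[P_i'])$. Let $\Omega$ contain one representative of each component class occurring in $U,V,P_i,P_i'$. For each of these patchworks $P$, let $\mathbf J_P$ be the $0$–$1$ matrix, indexed by $P\times\Omega$, of a map sending every component isomorphically to its representative. Then
$$\mathbf T_P\mathbf J_P=\mathbf J_P\mathbf T_\Omega,\qquad \mathbf T_\Omega\mathbf J_P^\top=\mathbf J_P^\top\mathbf T_P,\qquad\mathbf J_P\mathbf 1=\mathbf 1.$$
At a vertex of $\Omega$, the vector $\mathbf J_P^\top\mathbf 1$ equals the coefficient of that vertex's component in $[P]$. The chosen representation therefore gives
$$\mathbf a:=\mathbf J_V^\top\mathbf 1+\sum_i\alpha_i\mathbf J_{P_i}^\top\mathbf 1=\mathbf J_U^\top\mathbf 1+\sum_i\alpha_i\mathbf J_{P_i'}^\top\mathbf 1.$$
Consequently the matrix
$$\mathbf H=\begin{pmatrix}0&\mathbf J_U\\ \mathbf J_V^\top&\mathbf F-\operatorname{diag}(\mathbf a)\end{pmatrix},\qquad\mathbf F=\sum_i\alpha_i\mathbf J_{P_i}^\top\mathbf J_{P_i'},$$
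satisfies the hypotheses of Lemma A.2.

The vector $\mathbf a$ is constant on components, so $\operatorname{diag}(\mathbf a)$ commutes with every $\mathbf T_\Omega$. Only $\mathbf F$ contributes to the cost, and
$$\mathbf T_\Omega\mathbf F-\mathbf F\mathbf T_\Omega=\sum_i\alpha_i\mathbf J_{P_i}^\top(\mathbf T_{P_i}-\mathbf T_{P_i'})\mathbf J_{P_i'}.$$
Since each $\mathbf J_P$ has unit row sums, $\operatorname{cost}(\mathbf H)\le\sum_i\alpha_i\operatorname{price}(P_i,P_i')$. ∎

### A.3 From windows to a pairing

For a window $w$ of level $j$, let $\Gamma(w)$ be the subgraph of $G$ induced on $B_j$, labeled by $w$. It is a box for $j<J$ and the whole torus for $j=J$. For $j\ge1$, obtain $\Gamma^\circ(w)$ by deleting the edges between different children of $B_j$, and put
$$r(w)=[\Gamma(w)]-[\Gamma^\circ(w)].$$

**Lemma A.4.** *For windows of the same level $j\ge1$, $\ \|r(w)-r(w')\|\le4m\,\kappa(w,w')$.*

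*Proof.* Let $\mathcal S$ attain (2). Passing from $\Gamma$ to $\Gamma^\circ$ deletes at most $2m2^{(m-1)j}$ edges, so $\|r(w)\|$ and $\|r(w')\|$ are at most $m\mu(B_j)$. This settles the case $\mathcal S=\{B_j\}$.

Otherwise each cube of $\mathcal S$ lies within one child of $B_j$. Let $w''$ equal $w$ on $\bigcup\mathcal S$ and $w'$ elsewhere. Relabeling both $\Gamma$ and $\Gamma^\circ$ gives
$$\|r(w)-r(w'')\|\le2\sum_{x\notin\bigcup\mathcal S}|w_x-w_x'|.$$

Now delete every edge leaving a cube of $\mathcal S$ from each of $\Gamma(w'')$, $\Gamma^\circ(w'')$, $\Gamma(w')$ and $\Gamma^\circ(w')$. The total price is at most $4m\sum_{Q\in\mathcal S}\mu(Q)$. Each cube of $\mathcal S$ becomes a separate component, which cancels between $\Gamma$ and $\Gamma^\circ$ for the same window. The remaining components cancel between $w''$ and $w'$, because their labels agree outside $\bigcup\mathcal S$. Hence
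$$\|r(w'')-r(w')\|\le4m\sum_{Q\in\mathcal S}\mu(Q).$$
Adding the two bounds proves the lemma. ∎

*Proof of the right side of (3).* Define
$$z_j(u)=2^{-mj}\sum_p[\Gamma(u[j,p])].$$
Every window of level $J$ is a translate of $u$, so $z_J(u)=[U]$. Each position of a window of level $j-1$ occurs exactly $2^m$ times as a child of a window of level $j$. Thus
$$z_j(u)-z_{j-1}(u)=2^{-mj}\sum_pr(u[j,p]).$$

Let $\pi_j$ attain $\tau_j$. Telescoping for both images, and reordering each sum for $v$ by its own permutation, gives
$$[U]-[V]=z_0(u)-z_0(v)+\sum_{j=1}^J2^{-mj}\sum_p\Big(r(u[j,p])-r(v[j,\pi_j(p)])\Big).$$
Relabeling isolated pixels along $\pi_0$ gives $\|z_0(u)-z_0(v)\|\le\tau_0$. By Lemmas A.3 and A.4,
$$\delta(u,v)\le\|[U]-[V]\|\le\tau_0+4m\sum_{j=1}^J\tau_j.\qquad∎$$
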